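# A Random Anchor Removes All Spurious Local Minima in Expressive Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence guarantees for general deep architectures rest on a feature matrix that has full rank for almost all weights. Training can converge to the exceptional weights, where spurious local minima exist at every width. Existing guarantees for these architectures therefore freeze the hidden layers or assume that they stay well conditioned. This paper shows that one arbitrarily weak random change of the loss removes the obstruction. We multiply the loss by $\exp(\frac\nu2\|w-c\|^2)$, where $w$ denotes the hidden weights and the *anchor* $c$ is drawn once. The network and its global minima are unchanged. For every analytic architecture satisfying the expressivity condition of Kawaguchi and Sun, and every $\nu>0$, we prove that with probability one *every* critical point is a global minimum or a strict saddle. Gradient descent on all layers then drives the loss to zero from almost every initial point unless the last layer diverges, and a simple safeguard covers that case. For an arbitrary backbone followed by a fully-connected layer of linear width ($3n$ neurons for $n$ scalar targets), a variant of the loss needs no safeguard. The guarantees are asymptotic and place no limit on how far the features move.

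## 1 Introduction

A central goal of deep learning theory is to guarantee that training all layers of a network finds a global minimum. One observation underlies much of the progress. If a hidden layer maps the $n$ training inputs to linearly independent vectors, then a vanishing gradient forces a vanishing residual. For analytic networks, independence at one choice of weights implies independence at almost every choice (Nguyen and Hein 2017, 2018). Kawaguchi and Sun (2021) named the existence of one such choice the *expressivity condition*, and checked it numerically for ResNets with batch normalization and an added wide layer. They obtained global convergence by perturbing the hidden weights and then freezing them.

Without freezing, "almost every" is not enough, because the limit of an optimizer is not a random point. The rank can be full at every step and drop in the limit. Ding, Li, and Sun (2022) showed that spurious local minima exist at every width for a large class of smooth activations. Accordingly, the all-layer theorem of Kawaguchi and Sun assumes that the rank is preserved, and its bound contains a trajectory-dependent factor that may diverge. The recent analysis of Wang (2026) meets the same obstacle: stationary points outside a null set are global minima, but gradient descent may approach that set.

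We show that the obstacle disappears when the random perturbation is placed in the loss, where training cannot undo it. Our contributions are as follows:

- We prove a general principle. After an arbitrarily weak quadratic pull of some parameters toward a random anchor, those parameters avoid any given proper analytic subset at *all* second-order stationary points.
- We deduce that, under the expressivity condition alone, the anchored loss has no spurious local minimum and no degenerate saddle. This holds for any depth and any analytic architecture, and the global minima are exactly those of the original loss.
- We prove global convergence from almost every initial point without assuming that the rank is preserved. The hidden layers pause only when the norm of the last layer passes a doubling threshold.
- For a fully-connected last hidden layer of linear width, we prove global convergence of gradient descent with no pauses and no assumption on the trajectory.
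- We show by examples that the randomness and the separate treatment of the last layer are needed.

## 2 Related work

**Lazy and noisy training.** Very wide networks converge because their neural tangent kernel (NTK) barely changes (Jacot, Gabriel, and Hongler 2018; Du et al. 2019). Tsipory et al. (2026) let the weights move far under Langevin noise. For randomly initialized feedforward networks whose hidden layers are all wide, they prove convergence to a positive loss floor. Unlike ours, these results have explicit time bounds.

**Landscapes of wide networks.** One layer of width $n$ excludes spurious valleys and bad basins (Venturi, Bandeira, and Bruna 2019; Li, Ding, and Sun 2022). It does not exclude the flat spurious minima of Ding, Li, and Sun (2022). Narrower networks can have strict spurious minima (Li, Ding, and Sun 2022), which no small perturbation removes.

**Eliminating local minima.** Auxiliary parameters can remove all finite spurious minima (Liang et al. 2018; Kawaguchi and Kaelbling 2020), even from an arbitrary loss (Sohl-Dickstein and Kawaguchi 2019). The auxiliary parameters may then diverge while the network converges to the same bad point. Liang, Sun, and Srikant (2020) construct a coercive objective whose local minima have zero classification error. They use rectified quadratic units, a special convolutional backbone, and generic regularization coefficients. Their escape directions are of third order, so convergence of gradient descent does not follow.

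**Random perturbations of the objective.** Generic perturbations give benign landscapes for low-rank semidefinite programs (Boumal, Voroninski, and Bandeira 2016) and for shallow quadratic networks (Du and Lee 2018). Weight decay toward a nonzero point is used in transfer and continual learning (Li, Grandvalet, and Davoine 2018; Kumar, Marklund, and Van Roy 2023). Ziyin, Xu, and Chuang (2025) show that a random center removes reflection symmetries.

**Relation to this paper.** The closest works are Kawaguchi and Sun (2021), whose assumption we keep, and Liang, Sun, and Srikant (2020), who also discard a null set of regularizers. To our knowledge, Theorem 1 is the first strict-saddle theorem for general nonlinear deep architectures. It adds no parameters, so for almost every initial point the network's own weights cannot converge to a non-global point.

## 3 Model

We are given $n\ge2$ training pairs $(x_i,y_i)$. The rows of $f_X(\theta)\in\mathbb R^{n\times m_y}$ are the outputs of the network with parameters $\theta\in\mathbb R^d$, and the rows of $Y$ are the targets. Each output may depend on all the inputs, as under full-batch normalization. The training loss is
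$$\mathcal L(\theta)=J(f_X(\theta)),\qquad J(Q)=\frac1n\sum_{i=1}^n\ell_i(Q_i).$$

We split $\theta=(w,a)\in\mathbb R^{d_w}\times\mathbb R^{d_a}$. In the main case, $w$ contains all hidden layers and $a=\operatorname{vec}(A)$ is the last layer:
$$f_X(\theta)=\bar h_X(w)A,\qquad \bar h_X(w)=[h_X(w),\mathbf 1_n],\tag{1}$$
where $h_X(w)$ is the output of the last hidden layer. Matrices carry the Frobenius inner product and norm unless stated otherwise.

A *second-order point* of a function is a critical point with positive semidefinite Hessian. Every local minimum is one. All other critical points are *strict saddles*. We call a point *spurious* if $\mathcal L>0$ there.

## 4 Algorithm

For a strength $\nu>0$ and an anchor $c\in\mathbb R^{d_w}$, the *anchored loss* is
$$F(\theta)=\mathcal L(\theta)\exp\Big(\frac\nu2\|w-c\|^2\Big).\tag{2}$$
Its gradient is a positive multiple of $\nabla\mathcal L+\nu\mathcal L\cdot(w-c,0)$. This is weight decay toward $c$ with a coefficient that vanishes with the loss. Every zero of $\mathcal L$ remains a global minimum, however far it is from the anchor. As $\nu\to0$, $F$ and its derivatives converge to those of $\mathcal L$ on compact sets.

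Given a direction $g^t$, we set $\theta^{t+1}=\theta^t-\eta_tg^t$. The step size $\eta_t$ is the largest of $\eta_{t-1},\eta_{t-1}/2,\eta_{t-1}/4,\dots$ for which $\theta^{t+1}$ lies in the domain of $F$ and
$$F(\theta^{t+1})\le F(\theta^t)-\frac{\eta_t}2\|g^t\|^2.\tag{3}$$
By *gradient descent* we mean this rule with $g^t=\nabla F(\theta^t)$.

> **Algorithm 1: Anchored training**
>
> 1. **Inputs:** a strength $\nu>0$, a step size $\eta_{-1}=\bar\eta>0$, and a threshold $B\in(0,\infty]$.
> 2. **Random anchor.** Draw $c$ from any distribution with a density.
> 3. **Initial point.** Take any parameters, for example the output of an arbitrary base algorithm. Add Gaussian noise of any positive variance to obtain $\theta^0$.
> 4. **Training.** Run gradient descent on $F$ over all layers.
> 5. **Safeguard.** If $\|a^t\|>B$, *pause*: use $g^t=(0,\nabla_aF(\theta^t))$ until $F$ has halved. Then set $B\leftarrow2\max(B,\|a^t\|)$ and return to line 4.

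The choice $B=\infty$ disables the safeguard.

## 5 Theoretical analysis

This section states the results. The Appendix contains the proofs.

### 5.1 Expressivity condition

**Assumption 1** (Expressivity condition; Kawaguchi and Sun 2021). The network has the form (1), and $\bar h_X(w)$ has rank $n$ for at least one $w$.

Our landscape theorem needs only the following consequence of it.

**Assumption 2** (Generic optimality). There is a real analytic $\varphi:\mathbb R^{d_w}\to\mathbb R$, not identically zero, such that $\varphi(w)\ne0$ and $\nabla_a\mathcal L(w,a)=0$ together imply $\mathcal L(w,a)=0$.

### 5.2 Real analyticity

The next assumption is in force throughout the paper.

**Assumption 3.** The map $f_X$ is real analytic on $\mathbb R^d$. Each $\ell_i$ is convex and real analytic, with infimum zero.

It allows convolution, average pooling, skip connections, softmax attention, and batch or layer normalization with the usual positive stabilizer. The activation may be softplus, tanh, GELU or SiLU. The squared loss $\ell_i(q)=\|q-y_i\|^2$ and the cross-entropy with one-hot targets both qualify.

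**Proposition 1.** *Assumption 2 holds in each of the following cases.*

*(i) Assumption 1 holds.*

*(ii) The output $\bar h_X(w)$ of some hidden layer has rank $n$ for at least one $w$. The layers after it are fully connected, with non-increasing widths and with activations whose derivatives never vanish. The block $a$ is the first of these layers, and $w$ contains all other parameters.*

Case (ii) is the setting of Nguyen and Hein (2017, 2018). It lets the wide layer lie inside the network.

### 5.3 Global convergence

Our main theorem describes all critical points at once.

**Theorem 1** (No spurious second-order points). *Suppose Assumption 2 holds, and fix any $\nu>0$. For Lebesgue almost every anchor $c$, the second-order points of $F$ are exactly the zeros of $\mathcal L$. In particular, every local minimum of $F$ is a global minimum of $\mathcal L$, and every other critical point is a strict saddle.*

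*For almost every $c$, the function $\mathcal L+\frac\nu2\|w-c\|^2$ has no spurious second-order point either.*

The additive penalty forces $w=c$ at its minima and so discards learned features. This is why we train with the product (2). Theorem 1 follows from a principle that does not involve neural networks.

**Theorem 2** (From almost every point to every second-order point). *Let $E$ be a $C^\infty$ function on an open set $U\subseteq\mathbb R^{d_w}\times\mathbb R^{d_a}$. Let $\varphi\not\equiv0$ be real analytic on $\mathbb R^{d_w}$, and let $\nu>0$. For almost every $c$, every second-order point $(w,a)\in U$ of*
$$E(w,a)+\frac\nu2\|w-c\|^2$$
*satisfies $\varphi(w)\neq0$.*

We now turn to the algorithm.

**Theorem 3** (Global convergence). *Suppose Assumption 2 holds. Fix $\nu>0$ and an anchor for which Theorem 1 holds. For all but countably many $\bar\eta$ and almost every $\theta^0$, Algorithm 1 satisfies the following.*

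*(i) (Gradient descent) If $B=\infty$, then $\min_{k\le t}\mathcal L(\theta^k)\to0$ unless $\|a^t\|\to\infty$.*

*(ii) (With the safeguard) If $B<\infty$ and Assumption 1 holds, then $\mathcal L(\theta^t)\to0$.*

*(iii) (Rate) In either case, suppose the iterates are bounded. Then all layers are eventually trained with one constant step size, $\theta^t$ converges to a global minimum, and $\mathcal L(\theta^t)=O(1/t)$. For the squared loss and almost every $Y$, the loss decays geometrically.*

Pausing on a fixed schedule would give convergence by the argument of Kawaguchi and Sun. The new content is that no pause is needed while the last layer stays bounded, and $B$ may be as large as we like. The constants in (iii) depend on the trajectory. The cross-entropy has no minimizer, so for that loss the informative statements are (ii) and Theorem 4 below.

### 5.4 Example

Consider a fully-connected softplus network with at least two hidden layers and input dimension $m_x$. Let the last hidden layer have width at least $n$, and the others at least $\min(m_x,n)$. Suppose that $\|x_i\|^2>x_i^\top x_j$ for all $i\ne j$, as holds for distinct inputs of equal norm. Kawaguchi and Sun (2021, Theorem 2) prove Assumption 1 in this setting. Theorems 1 and 3 therefore apply for all targets and all depths. For other architectures, such as their ResNet, the assumption can be checked by one rank computation.

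### 5.5 Global convergence without the safeguard

Let $z_i(u)\in\mathbb R^k$ be the output on $x_i$ of an arbitrary analytic backbone with parameters $u$, and put $\bar z_i=(z_i,1)$. We add a fully-connected layer of width $m$ with an analytic non-polynomial activation $\sigma$:
$$f_X(\theta)=\sum_{j=1}^m\gamma_jh_jb_j^\top,\qquad h_j=\big(\sigma(v_j^\top\bar z_i(u))\big)_{i=1}^n .\tag{4}$$
Neuron $j$ has incoming weights $v_j\in\mathbb R^{k+1}$, a scalar gain $\gamma_j$, and outgoing weights $b_j\in\mathbb R^{m_y}$. The gains do not change the function class.

Fix a matrix $\Pi\in\mathbb R^{q\times k}$, and write $s_i(u)=\Pi z_i(u)$ and $\bar s_i=(s_i,1)$.

**Assumption 4** (Distinguishable features). The $s_i(u)$ are bounded uniformly in $u$, and they are pairwise distinct for at least one $u$.

This costs little. Distinctness of the $z_i(u)$ for some $u$ is necessary for expressivity. Boundedness can be arranged by appending a batch normalization without scale or shift, which the next layer can undo. Almost every $\Pi$ then satisfies the assumption, even with $q=1$.

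Draw $e_1,\dots,e_m\in\mathbb R^{q+1}$. We anchor $v_j$ at $c_j=\operatorname{diag}(\Pi,1)^\top e_j$, so that $c_j^\top\bar z_i=e_j^\top\bar s_i$. We anchor $\gamma_j$ and $b_j$ at zero, and $u$ anywhere. Let $\theta^c$ collect these anchors, and define
$$F=\mathcal L\,e^{\Omega},\qquad \Omega(\theta)=\frac\nu2\|\theta-\theta^c\|^2+\kappa\,\Gamma(s(u)),\qquad\Gamma(s)=\sum_{i<i'}\|s_i-s_{i'}\|^{-2}.\tag{5}$$
The domain $D$ is the set where the $s_i(u)$ are distinct. It is open and has full measure.

With $M=m-nm_y$ and $\phi_j(s)=(\sigma(e_j^\top\bar s_i))_{i=1}^n$, put
$$K_I(s)=\frac1M\sum_{j\in I}\phi_j(s)\phi_j(s)^\top,\qquad\lambda(s)=\min_{|I|=M}\lambda_{\min}(K_I(s)).$$
Let $\rho=2/\|Y\|$ for the squared loss, and $\rho=1/(n(1+\log m_y))$ for the cross-entropy.

**Theorem 4.** *Consider the network (4) with the squared or cross-entropy loss, and suppose Assumption 4 holds. For almost every $(e_1,\dots,e_m)$, the following statements hold for gradient descent on (5), for all but countably many $\bar\eta$.*

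*(i) (Any backbone) Let $m\ge n(m_y+q+1)$ and $\kappa>0$. There is $C>0$, independent of $\nu$, such that $F$ has no spurious second-order point in $\{F<C/\nu^2\}$. For almost every $\theta^0$ in this set, $\mathcal L(\theta^t)\to0$. The set contains any given compact subset of $D$ once $\nu$ is small enough.*

*(ii) (Direct access to the input) Suppose the $s_i$ do not depend on $u$. Let $m\ge n(m_y+1)$ and $\kappa=0$. Then $\lambda=\lambda(s)>0$, and for $0<\nu<\rho\sqrt\lambda$ the function $F$ has no spurious second-order point. For almost every $\theta^0\in\mathbb R^d$, $\mathcal L(\theta^t)\to0$.*

For scalar outputs, part (i) needs width $3n$ and part (ii) needs width $2n$. Part (ii) covers networks with one hidden layer, and deep networks with a skip connection from the input to the last hidden layer.

A barrier on $\det(\bar h_X\bar h_X^\top)$ would also force convergence, but it requires an $n\times n$ factorization at every step. The term $\Gamma$ only keeps $n$ points of $\mathbb R^q$ apart, and part (ii) does not use it.

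### 5.6 Necessity of the ingredients

**Proposition 2.** *The following models have a linear last layer and satisfy Assumption 2 with $\varphi(w)=w$.*

*(i) Let $\mathcal L=(aw^2+1)^2$. Then $F$ has spurious local minima if $\nu=0$ or $c=0$. For every $c$ and every $c'>0$, the function $F\exp(\frac\nu2(a-c')^2)$ has a spurious local minimum for all small $\nu>0$.*

*(ii) Let $\mathcal L=\frac12(wa_1-1)^2+\frac12(w^5a_2-1)^2$. For every $\nu>0$ and $c<0$, the gradient flow of $F$ keeps $\mathcal L>0.46$ forever from a nonempty open set of initial points.*

Thus Theorem 1 needs a generic anchor, and it fails if the last layer is anchored in the same way. Part (ii) shows that Theorem 1 alone does not rule out failure at infinity.

## 6 Proof idea and key challenges

The usual genericity argument adds a random linear term in all parameters to make the critical points nondegenerate. That does not help here. It turns the last-layer equation $\bar h_X^\top\nabla J=0$ into $\bar h_X^\top\nabla J=\text{(small)}$, which says little when $\bar h_X$ is nearly singular. We must keep this equation exact and obtain genericity in $w$ alone.

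### 6.1 Proof for general networks

A critical point determines its anchor through $c=w+\nu^{-1}\nabla_wE(w,a)$. The singular weights $w$ form a set of dimension at most $d_w-1$, so one might expect them to account for a null set of anchors. The difficulty is that a singular $w$ has a whole affine space of optimal last layers. These extra dimensions can fill an open set of anchors, so singular critical points can survive the perturbation.

The second-order condition removes exactly these dimensions. Moving $a$ among the optimal last layers is a direction of zero curvature, and a positive semidefinite Hessian must annihilate such a direction. The motion therefore leaves $\nabla_wE$, and hence the anchor, unchanged to first order. The map from singular second-order points to anchors has rank at most $d_w-1$, and Sard's theorem applies. A similar contact map appears in the lemma of Jensen (1988) on viscosity solutions.

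### 6.2 Proof for a fully-connected last hidden layer

In (5), leaving every compact set forces $\mathcal L\to0$, so only finite traps matter. Weight decay on $(\gamma_j,b_j)$ acts as an $\ell_1$-type penalty on their product (Hoff 2017). It is affine along rescalings of the neurons that preserve the output, a move used by Haeffele and Vidal (2017).

The zero-curvature argument then shows that at a spurious second-order point, at most $nm_y$ neurons have left their anchors. The remaining neurons span $\mathbb R^n$. One of them is correlated with the residual, which contradicts optimality in its output weights.

## 7 Conclusion

Under the expressivity condition, spurious local minima are fragile: one arbitrarily weak random anchor removes all of them and keeps every global minimum. This yields global convergence for training all layers without an assumption on the kernel along the way.

We do not prove a polynomial bound on the number of iterations. Our results concern full-batch gradients and analytic activations, and we make no theoretical or experimental claim about test error. A quantitative form of Theorem 2 for approximate second-order points would be a natural next step.

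# Appendix

We first prove Theorem 2 and deduce Theorem 1. We then prove Theorems 3 and 4 and Proposition 2. We use three classical results.

- **Sard's theorem** (Sard 1942). Let $T$ be a $C^\infty$ map from a smooth submanifold of Euclidean space to $\mathbb R^p$. The points where its differential has rank less than $p$ have a null image.
- **Gradient inequality** (Łojasiewicz 1965). If $\psi$ is analytic near $x^*$, then $\|\nabla\psi(x)\|\ge C|\psi(x)-\psi(x^*)|^\beta$ near $x^*$, for some $C>0$ and $\beta\in[\frac12,1)$.
- **Distance inequality** (Łojasiewicz 1965). If $\psi$ is analytic on $\mathbb R^p$ with nonempty zero set $Z$, then on each compact set $|\psi(x)|\ge C\operatorname{dist}(x,Z)^N$, for some $C,N>0$.

We also use two elementary facts.

**Lemma 1.** *(a) If $P\succeq0$ and $\xi^\top P\xi=0$, then $P\xi=0$.*

*(b) If $\psi\not\equiv0$ is analytic on a connected open set and $\psi(x)=0$, then $\partial^\alpha\psi(x)=0$ and $\nabla\partial^\alpha\psi(x)\neq0$ for some multi-index $\alpha$. In particular, the zero set of $\psi$ is null.*

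*Proof.* For (a), note that $\|P^{1/2}\xi\|^2=0$. For (b), some derivative of $\psi$ is nonzero at $x$. Take one of lowest order and remove one differentiation. The zero set is thus covered by countably many smooth hypersurfaces. ∎

## A Proof of Theorem 2

Define
$$T(\theta)=w+\nu^{-1}\nabla_wE(\theta),\qquad P(\theta)=\nabla^2E(\theta)+\nu\begin{pmatrix}I_{d_w}&0\\0&0\end{pmatrix}.$$
The Hessian of $E+\frac\nu2\|w-c\|^2$ equals $P(\theta)$ for every $c$. Its gradient vanishes if and only if $\nabla_aE(\theta)=0$ and $c=T(\theta)$. Hence the anchors for which the conclusion fails form the set $T(S)$, where
$$S=\{\theta\in U:\ \varphi(w)=0,\ \nabla_aE(\theta)=0,\ P(\theta)\succeq0\}.$$

**Step 1: a countable family of manifolds.** For a multi-index $\alpha$, let
$$\Phi_\alpha(\theta)=\big(\partial^\alpha\varphi(w),\nabla_aE(\theta)\big)\in\mathbb R^{1+d_a}.$$
For a set $I$ of coordinates, let $\Phi_{\alpha,I}$ be the corresponding subvector, and put
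$$N_{\alpha,I}=\{\theta\in U:\ \Phi_{\alpha,I}(\theta)=0,\ \operatorname{rank}D\Phi_{\alpha,I}(\theta)=|I|\}.$$
By the implicit function theorem, $N_{\alpha,I}$ is a smooth submanifold with tangent space $\ker D\Phi_{\alpha,I}(\theta)$ at $\theta$.

Fix $\theta=(w,a)\in S$. By Lemma 1(b), choose $\alpha$ with $\partial^\alpha\varphi(w)=0$ and $\nabla\partial^\alpha\varphi(w)\ne0$. Choose $I$ to index a basis of the row space of $D\Phi_\alpha(\theta)$. Then $\theta\in N_{\alpha,I}$, and the tangent space at this point is
$$V=\ker D\Phi_\alpha(\theta)=\big\{\xi=(\xi_w,\xi_a):\ \nabla\partial^\alpha\varphi(w)^\top\xi_w=0,\ (P(\theta)\xi)_a=0\big\}.$$

**Step 2: the rank bound.** Let $V_0=\{\xi\in V:\xi_w=0\}$. The map $\xi\mapsto\xi_w$ sends $V$ into a hyperplane of $\mathbb R^{d_w}$ and has kernel $V_0$. Therefore
$$\dim V-\dim V_0\le d_w-1.$$
For $\xi\in V_0$ we have
$$\xi^\top P\xi=\xi_w^\top(P\xi)_w+\xi_a^\top(P\xi)_a=0.$$
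Lemma 1(a) gives $P\xi=0$, and hence $DT(\theta)\xi=\nu^{-1}(P\xi)_w=0$. So $DT(\theta)$ vanishes on $V_0$, and its restriction to $V$ has rank at most $d_w-1$.

**Step 3: conclusion.** Every point of $T(S)$ is therefore a critical value of one of the countably many smooth maps $T|_{N_{\alpha,I}}$. By Sard's theorem, $T(S)$ is null. ∎

## B Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* By convexity, $\nabla J(Q)=0$ implies $J(Q)=\inf J=0$.

(i) Take $\varphi=\det(\bar h_X\bar h_X^\top)$. If $\varphi(w)\ne0$, then $\bar h_X^\top$ is injective. So $\nabla_A\mathcal L=\bar h_X^\top\nabla J=0$ implies $\nabla J=0$.

(ii) Let $Z=\bar h_XA$ be the pre-activation of the layer $a$. Let $W_1,\dots,W_r$ be the later weight matrices, each of which has at least as many rows as columns. Take
$$\varphi=\det(\bar h_X\bar h_X^\top)\prod_{l=1}^r\det(W_l^\top W_l).$$
This is a product of nonzero analytic functions, so it is nonzero. If $\varphi(w)\neq0$ and $\nabla_A\mathcal L=\bar h_X^\top\nabla_Z\mathcal L=0$, then $\nabla_Z\mathcal L=0$. The transpose of its $i$-th row is
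$$\tfrac1nD_{i1}W_1\cdots D_{ir}W_r\nabla\ell_i,$$
where the $D_{il}$ are invertible diagonal matrices. All the matrix factors are injective, so $\nabla J=0$. ∎

*Proof of Theorem 1.* Since $F\ge0$, every zero of $\mathcal L$ is a second-order point of $F$.

For the converse, apply Theorem 2 to $E=\log\mathcal L$ on $U=\{\mathcal L>0\}$, and take $c$ outside the resulting null set. Suppose $\theta\in U$ is a second-order point of $F$. At a critical point, $\nabla^2\log F=\nabla^2F/F$. So $\theta$ is also a second-order point of $\log F=E+\frac\nu2\|w-c\|^2$. Hence $\varphi(w)\ne0$ and $\nabla_a\mathcal L(\theta)=0$. Assumption 2 gives $\mathcal L(\theta)=0$, a contradiction.

For the additive penalty, use $E=\mathcal L$ instead. ∎

## C Proof of Theorem 3

Let $F\ge0$ be analytic on an open set $D\subseteq\mathbb R^d$. Both update directions satisfy $\langle\nabla F,g\rangle=\|g\|^2$. By Taylor's theorem, all sufficiently small steps pass the test (3), uniformly on compact subsets of $D$.

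Consider the update maps
$$\Psi_\eta(\theta)=\theta-\eta\nabla F(\theta),\qquad\Psi'_\eta(\theta)=\theta-\eta(0,\nabla_aF(\theta)).$$
Fix one point in each of the countably many components of $D$. At each such point, the Jacobian determinants of these maps are polynomials in $\eta$ that equal $1$ at $\eta=0$. Call $\bar\eta$ *admissible* if none of these polynomials vanishes on $\mathcal H=\{\bar\eta2^{-j}:j\ge0\}$. All but countably many $\bar\eta$ are admissible.

For admissible $\bar\eta$ and $\eta\in\mathcal H$, Lemma 1(b) shows that both maps are local diffeomorphisms outside a null set. Preimages of null sets under them are therefore null. Each iterate is the image of $\theta^0$ under one of countably many finite compositions of these maps. Consequently:

$(*)$ *For any null set $Z$ and almost every $\theta^0$, no iterate lies in $Z$.*

The next lemma combines known arguments (Absil, Mahony, and Andrews 2005; Lee et al. 2019; Muşat and Boumal 2025). We include a proof for our setting.

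**Lemma 2.** *Let $\bar\eta$ be admissible. For almost every $\theta^0\in D$, gradient descent does one of the following.*

*(a) It has no accumulation point in $D$.*

*(b) It converges to a second-order point $\theta^*\in D$, its step size is eventually constant, and $F(\theta^t)-F(\theta^*)=O(1/t)$.*

*Proof.* **Convergence.** Let $\theta^*\in D$ be an accumulation point. Then $\Delta_t=F(\theta^t)-F(\theta^*)$ decreases to $0$. If some $\Delta_t$ is zero, then (3) shows that the sequence is constant from then on.

Otherwise, take a ball around $\theta^*$ on which the gradient inequality holds. By (3),
$$\Delta_t-\Delta_{t+1}\ge\tfrac12\|g^t\|\,\|\theta^{t+1}-\theta^t\|.$$
For $\theta^t$ in the ball, concavity gives
$$\Delta_t^{1-\beta}-\Delta_{t+1}^{1-\beta}\ge(1-\beta)\Delta_t^{-\beta}(\Delta_t-\Delta_{t+1})\ge\frac{C(1-\beta)}2\|\theta^{t+1}-\theta^t\|.$$
Start at a time when $\|\theta^t-\theta^*\|$ and $\Delta_t$ are small, and sum this inequality. By induction, the sequence stays in the ball and has finite length. So it converges to $\theta^*$.

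Since the iterates lie in a compact subset of $D$, the step size is halved only finitely often. It eventually equals some $\eta\in\mathcal H$, and thus $\nabla F(\theta^*)=0$. For large $t$,
$$\Delta_{t+1}\le\Delta_t-\tfrac12\eta C^2\Delta_t^{2\beta}\le\Delta_t-\tfrac12\eta C^2\Delta_t^2,\tag{6}$$
which gives $\Delta_t=O(1/t)$.

**Avoidance of strict saddles.** Fix $\eta\in\mathcal H$ and a strict saddle $\bar\theta$. The symmetric matrix $D\Psi_\eta(\bar\theta)$ has an eigenvalue greater than $1$. Let $V_+\ne\{0\}$ be the span of its eigenvectors whose eigenvalues have modulus greater than $1$. Choose $\epsilon>0$ so that these moduli are at least $1+4\epsilon$. Choose a closed ball $\mathcal B\subset D$ around $\bar\theta$ on which $D\Psi_\eta$ is within $\epsilon$ of $D\Psi_\eta(\bar\theta)$ in operator norm.

Write the difference of two points of $\mathcal B$ as $\xi_++\xi_0\in V_+\oplus V_+^\perp$, and suppose that $\|\xi_0\|\le\|\xi_+\|$. The difference $\xi'$ of their images satisfies
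$$\|\xi_+'\|\ge(1+2\epsilon)\|\xi_+\|\ge\|\xi_0'\|.$$
Iterating this, two distinct points whose $\Psi_\eta$-orbits stay in $\mathcal B$ cannot differ by an element of $V_+$. The set of points whose orbits stay in $\mathcal B$ is closed, so it is null by Fubini's theorem.

For each $\eta\in\mathcal H$, the interiors of countably many such balls cover all strict saddles. A trajectory converging to a strict saddle therefore enters one of countably many null sets. By $(*)$, this happens only for a null set of $\theta^0$. ∎

*Proof of Theorem 3.* Here $D=\mathbb R^d$, so alternative (a) means $\|\theta^t\|\to\infty$. In alternative (b), Theorem 1 gives $\mathcal L(\theta^*)=0$. Since $F$ never increases,
$$\mathcal L(\theta^t)\le F(\theta^0)\exp\Big(-\frac\nu2\|w^t-c\|^2\Big).\tag{7}$$

(i) Only alternative (a) needs attention. If $\|a^t\|\not\to\infty$, then $\|w^t\|\to\infty$ along a subsequence, and (7) applies.

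(ii) By $(*)$, we may assume that $\bar h_X(w^t)$ has rank $n$ for all $t$. We may also assume that no iterate lies in the exceptional set of Lemma 2 for any initial step size in $\mathcal H$.

We first show that every pause ends. During a pause, $w$ is fixed and $a\mapsto F(w,a)$ is convex with infimum zero. Let $2\tau>0$ be its value at the start, and choose $\bar a$ with $F(w,\bar a)<\tau$. Convexity and (3) give
$$2\eta_t\big(F(w,a^{t+1})-F(w,\bar a)\big)\le\|a^t-\bar a\|^2-\|a^{t+1}-\bar a\|^2.$$
If $F$ stayed above $\tau$, the iterates would be bounded, so $\eta_t$ would be bounded below. Then $\|a^t-\bar a\|^2$ would decrease by a fixed amount at every step, which is impossible.

If there are infinitely many pauses, then $F$ halves infinitely often, and $\mathcal L\le F$ tends to zero. Otherwise the algorithm is eventually gradient descent with $a^t$ bounded. By Lemma 2, either it converges to a zero of $\mathcal L$, or $\|w^t\|\to\infty$ and (7) applies.

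(iii) The threshold at least doubles at each pause, so bounded iterates pause finitely often. Alternative (b) then gives convergence and $\mathcal L\le F=O(1/t)$.

By Sard's theorem, almost every $Y$ is a regular value of $f_X$. For such $Y$ and the squared loss, $\|\nabla\mathcal L\|\ge C'\sqrt{\mathcal L}$ near the limit, for some $C'>0$. The anchor contributes only $O(\mathcal L)$ to $\nabla F$ there. So the gradient inequality for $F$ holds with $\beta=\frac12$, and the first inequality in (6) gives geometric decay. ∎

## D Proof of Theorem 4

The first lemma uses the dimension count of Sontag (2002) and Amir et al. (2023).

**Lemma 3.** *If $M\ge n(q+1)$, then for almost every $(e_j)$ we have $\lambda(s)>0$ for all tuples $s$ of distinct points of $\mathbb R^q$. For one fixed such tuple, $M\ge n$ suffices.*

*Proof.* There are finitely many index sets, so it suffices to treat $I=\{1,\dots,M\}$. Let $\mathcal P$ be the manifold of pairs $(r,s)$, where $r\in\mathbb R^n$ is a unit vector and $s$ is a tuple under consideration. Its dimension is $n-1+nq$ in the first case and $n-1$ in the second. In both cases $\dim\mathcal P<M$. Put
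$$\psi(e;r,s)=\sum_{i=1}^nr_i\sigma(e^\top\bar s_i).$$

We claim that $\psi(\cdot\,;r,s)\not\equiv0$. Choose $p\in\mathbb R^q$ such that the numbers $t_i=p^\top s_i$ are distinct. Suppose that $\sum_ir_i\sigma(\tau t_i+b)=0$ for all $\tau$ and $b$. Differentiating $l$ times at $\tau=0$ gives $\sigma^{(l)}(b)\sum_ir_it_i^l=0$. Since $\sigma$ is not a polynomial, $\sum_ir_it_i^l=0$ for all $l\ge0$. The Vandermonde determinant forces $r=0$, which proves the claim.

If $K_I(s)$ is singular, then $\psi(e_j;r,s)=0$ for some unit vector $r$ and all $j\le M$. By Lemma 1(b), there are multi-indices $\alpha_j$ with
$$\partial_e^{\alpha_j}\psi(e_j;r,s)=0,\qquad\nabla_e\partial_e^{\alpha_j}\psi(e_j;r,s)\ne0\qquad(j\le M).$$
Fix the multi-indices. The $M$ equations have independent gradients, because only the $j$-th involves $e_j$. They define a submanifold of $\mathcal P\times\mathbb R^{(q+1)M}$ of dimension
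$$\dim\mathcal P+(q+1)M-M<(q+1)M.$$
Its projection to $\mathbb R^{(q+1)M}$ is null. A countable union over the multi-indices completes the proof. ∎

**Lemma 4.** *Let $\theta\in D$ be a spurious second-order point of (5). Put $Q=f_X(\theta)$ and $R=\nabla J(Q)/J(Q)$. Then*
$$\lambda(s(u))\,\|R\|^2\le\nu^2\qquad\text{and}\qquad-\langle R,Q\rangle=\frac\nu2\sum_j(\gamma_j^2+\|b_j\|^2).$$

*Proof.* The point $\theta$ is a second-order point of $G=\log\mathcal L+\Omega$. Stationarity in $\gamma_j$, $b_j$ and $v_j$ reads
$$h_j^\top Rb_j=-\nu\gamma_j,\qquad\gamma_jR^\top h_j=-\nu b_j,\qquad\gamma_j(D_{v_j}h_j)^\top Rb_j=-\nu(v_j-c_j).\tag{8}$$
The first two equations give $\gamma_jh_j^\top Rb_j=-\nu\gamma_j^2=-\nu\|b_j\|^2$. Summing over $j$ proves the identity.

**Step 1: every neuron satisfies $\|R^\top h_j\|\le\nu$.** If $\gamma_j\neq0$, substituting the second equation of (8) into the first gives $\|R^\top h_j\|=\nu$. If $\gamma_j=0$, then $b_j=0$, and the Hessian of $G$ in $(\gamma_j,b_j)$ is
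$$\begin{pmatrix}\nu&h_j^\top R\\R^\top h_j&\nu I\end{pmatrix}.$$
This matrix is positive semidefinite only if $\|R^\top h_j\|\le\nu$.

**Step 2: at most $nm_y$ neurons have $v_j\ne c_j$.** Suppose otherwise. Then there is a nonzero $\xi\in\mathbb R^m$, supported on these neurons, with
$$\sum_j\xi_j\gamma_jh_jb_j^\top=0.$$
For small $t$, let $\theta(t)$ be obtained by multiplying both $\gamma_j$ and $b_j$ by $\sqrt{1+t\xi_j}$. Along this curve $f_X$ is constant and $\Omega$ is affine in $t$. Since $\nabla G(\theta)=0$,
$$\dot\theta(0)^\top\nabla^2G(\theta)\,\dot\theta(0)=\frac{d^2}{dt^2}G(\theta(t))\Big|_{t=0}=0.$$
By Lemma 1(a), the derivative of $\nabla G(\theta(t))$ vanishes at $t=0$. However, the third equation of (8) gives
$$\nabla_{v_j}G(\theta(t))=-(1+t\xi_j)\nu(v_j-c_j)+\nu(v_j-c_j)=-t\nu\xi_j(v_j-c_j).$$
So $\xi_j(v_j-c_j)=0$ for every $j$, which contradicts the choice of $\xi$.

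**Step 3: conclusion.** By Step 2, there is a set $I$ of $M$ neurons with $h_j=\phi_j(s(u))$. By Step 1,
$$\lambda(s(u))\|R\|^2\le\operatorname{tr}(R^\top K_IR)=\frac1M\sum_{j\in I}\|R^\top h_j\|^2\le\nu^2.\qquad∎$$

**Lemma 5.** *For the squared loss and the cross-entropy, there is $\rho'>0$ with the following property. If $J(Q)>0$, $R=\nabla J(Q)/J(Q)$ and $\langle R,Q\rangle\le0$, then*
$$\|R\|\ge\rho\qquad\text{and}\qquad\|R\|^2J(Q)e^{-\langle R,Q\rangle}\ge\rho'.$$

*Proof.* Convexity gives $J(Q)\le J(0)+\langle\nabla J(Q),Q\rangle\le J(0)$.

For the squared loss, $\|R\|=2/\|Q-Y\|\ge2/\|Y\|$ and $\|R\|^2J(Q)=4/n$. So $\rho'=4/n$ works.

For the cross-entropy, let $p_{ik}$ be the predicted probabilities, and let $p_i=e^{-\ell_i}$ be that of the correct class. Then
$$\|\nabla J\|\ge\frac1n\max_i(1-p_i)\ge\frac{1-e^{-J}}n\ge\frac J{n(1+J)}.$$
Since $J\le J(0)=\log m_y$, we obtain $\|R\|\ge\rho$.

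Put $\Lambda=nJ=\sum_i\ell_i$. We show that $\Lambda e^{-\langle R,Q\rangle}\ge1/e$, so that $\rho'=\rho^2/(en)$ works. This is clear if $\Lambda\ge\frac12$. Otherwise, use $p_i\ge e^{-\Lambda}$ and $\ell_i(1-\Lambda/2)\le1-p_i\le\Lambda$. Summing over the incorrect classes $k$ gives
$$-\langle\nabla\ell_i,Q_i\rangle=\sum_kp_{ik}\log\frac{p_i}{p_{ik}}\ge(1-p_i)\log\frac{p_i}{1-p_i}\ge\ell_i\Big(1-\frac\Lambda2\Big)\Big(\log\frac1\Lambda-\Lambda\Big).$$
Summing over $i$ and dividing by $\Lambda$ gives
$$-\langle R,Q\rangle\ge\Big(1-\frac\Lambda2\Big)\Big(\log\frac1\Lambda-\Lambda\Big)\ge\log\frac1\Lambda-1.\qquad∎$$

*Proof of Theorem 4.* Fix $(e_j)$ as in Lemma 3.

**Landscape in (ii).** At a spurious second-order point, Lemmas 4 and 5 give $\rho\sqrt\lambda\le\nu$. The hypothesis excludes this.

**Landscape in (i).** The tuples $s(u)$ lie in a compact set $\mathcal S$. By Lemma 3, the analytic function $\prod_{|I|=M}\det K_I(s)$ vanishes exactly when two of the $s_i$ coincide. The distance from $s$ to that set is $\delta(s)/\sqrt2$, where $\delta(s)=\min_{i\ne i'}\|s_i-s_{i'}\|$.

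All eigenvalues of all the $K_I$ are bounded on $\mathcal S$, so the product is at most a constant times $\lambda(s)$. The distance inequality then yields $\lambda(s)\ge C_1\delta(s)^N$ on $\mathcal S$, for some $C_1,N>0$. Hence, for all $\theta\in D$,
$$\lambda(s)e^{\kappa\Gamma(s)}\ge\lambda_*:=\inf_{\delta>0}C_1\delta^Ne^{\kappa/\delta^2}>0.$$
At a spurious second-order point, Lemmas 4 and 5 now give
$$F\ge J(Q)e^{-\langle R,Q\rangle}e^{\kappa\Gamma(s)}\ge J(Q)e^{-\langle R,Q\rangle}\frac{\lambda_*\|R\|^2}{\nu^2}\ge\frac{\lambda_*\rho'}{\nu^2}.$$
Take $C=\lambda_*\rho'$. On a compact subset of $D$, the function $F$ is bounded uniformly over $\nu\le1$. So that subset lies in $\{F<C/\nu^2\}$ for small $\nu$.

**Convergence.** Apply Lemma 2. In alternative (b), the limit is a second-order point with $F\le F(\theta^0)$. By the above, its loss is zero. In alternative (a), $\Omega(\theta^t)\to\infty$, because the sublevel sets of $\Omega$ are compact subsets of $D$. Then
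$$\mathcal L(\theta^t)\le F(\theta^0)e^{-\Omega(\theta^t)}\to0.\qquad∎$$

## E Proof of Proposition 2

(i) We have $\mathcal L\ge1$ on $\{a>0\}$, with equality at $w=0$. This proves the claim for $\nu=0$ or $c=0$.

For the second claim, the logarithm of the objective is
$$G=2\log(1+aw^2)+\frac\nu2(w-c)^2+\frac\nu2(a-c')^2.$$
On the rectangle $|w|\le1$, $|a-c'|\le c'/2$, we have $2\log(1+aw^2)\ge Cw^2$ for some $C>0$. Hence
$$G(w,a)-G(0,c')\ge Cw^2-\nu|c||w|+\frac\nu2(a-c')^2.$$
The right side is at least $C-\nu|c|$ when $|w|=1$. It is at least $\nu c'^2/8-\nu^2c^2/(4C)$ when $|a-c'|=c'/2$. Both bounds are positive for small $\nu$. So the minimum over the rectangle is attained in its interior, where $\mathcal L\ge1$.

(ii) Write $r_1=wa_1-1$ and $r_2=w^5a_2-1$. After a change of time, the flow is
$$\dot a_1=-r_1w,\qquad\dot a_2=-r_2w^5,\qquad\dot w=-r_1a_1-5r_2w^4a_2-\nu\mathcal L(w-c).$$
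The quantity $\chi=a_1^2+5a_2^2-w^2-5$ therefore satisfies $\dot\chi=2\nu\mathcal Lw(w-c)$.

Consider the region
$$\mathcal U=\{0<w<\tfrac12,\ |r_1|<\tfrac12,\ |a_2|<1\}.$$
In $\mathcal U$ we have $\frac{31}{32}<|r_2|<\frac{33}{32}$, so $\mathcal L>0.46$ and $\dot\chi\ge0.9\,\nu|c|w$. We also have $w<3/(2a_1)\le3/(2\sqrt\chi)$ whenever $\chi>0$. Thus
$$|\dot a_2|\le\frac6{\nu|c|}\,\frac{\dot\chi}{\chi^2}.$$

Start sufficiently close to $(w,a_1,a_2)=(1/A,A,0)$ with $A$ large. While the flow stays in $\mathcal U$, the quantity $\chi$ increases from about $A^2$. Therefore $w=O(1/A)$ and, by integration, $a_2=o(1)$ as $A\to\infty$, uniformly in time.

Since $F$ decreases and $(w-c)^2>c^2$, we also have $\mathcal L\le\frac12+o(1)$. This gives
$$r_1^2\le1-(31/32)^2+o(1)<0.1.$$
The flow thus stays away from the faces $w=\frac12$, $|a_2|=1$ and $|r_1|=\frac12$. It cannot reach $w=0$, where $r_1=-1$. So it remains in $\mathcal U$ forever, and $\mathcal L>0.46$ at all times. ∎
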